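# Beyond Midpoint: Optimal Superconvergence and Exact Sampling with Uncorrected CondOT

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching sampler integrates a velocity field with a limited number of evaluations. For Gaussian targets and the conditional optimal transport (CondOT) schedule, Levy and Elad found that the two-stage midpoint method has order three. We ask what order an explicit Runge–Kutta method with $s$ stages can reach, and prove that the answer is exactly $2s-1$. A leapfrog recursion on Chebyshev nodes attains this order, and every optimal method has the same nodes and the same Gaussian output. The method uses no information about the target. It converges geometrically in $s$, even with a single step across the whole time interval. Both rates persist for arbitrary Gaussian couplings of noise and data, where individual trajectories can be only second-order accurate. For every such coupling in dimension $d$, moving the nodes gives exact sampling with at most $d^2+1$ evaluations and no change to the schedule.

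## 1 Introduction

Flow matching (Lipman et al., 2023) turns noise into data by solving an ordinary differential equation. The solver is usually chosen by its classical order, which describes its accuracy on arbitrary smooth equations. Flow matching fields have more structure. Levy and Elad (2026) proved that, for Gaussian targets and the CondOT schedule, the midpoint method has Wasserstein error of order three, although its classical order is two. They then removed the remaining error by correcting the schedule. Their cancellation raises a question about the solver: if CondOT is left unchanged, how much accuracy can $s$ evaluations per step provide?

We first explain the cancellation. A midpoint step moves in a straight line, reflects its velocity about the field, and moves again. For Gaussian CondOT, straight motion introduces no error, and the reflection is an orthogonal map of the joint space of noise and data. Variance is lost only when the velocity is discarded at the end of the step. The loss is the square of a quantity that we call the leakage.

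We then use $s-1$ reflections per step. Placing them at Chebyshev nodes makes the leakage vanish to order $s$, by the mechanism of Uhrig's (2007) pulse sequence in quantum control. Squaring gives a sampler of order $2s-1$, with Euler and midpoint as its first two cases. Three stages already give order five, which requires six stages on general equations. We prove that no explicit Runge–Kutta method does better. The convergence proof also covers dependent noise and data, where the dynamics need not separate into eigendirections.

Finally, we choose the reflection times so that the leakage is zero, which gives exact sampling at an explicit budget. We also compare the Chebyshev method with midpoint on arbitrary smooth fields. At equal cost, its leading error is the midpoint error multiplied by a factor between $\pi^2/24$ and $1$.

## 2 Problem Setup and Exact Leapfrog Error

**Gaussian probability path.** Let $\epsilon\sim\mathcal N(0,I)$ and $z\sim p_{\rm data}=\mathcal N(\mu,\Sigma)$ be jointly Gaussian vectors in $\mathbb R^d$. The CondOT path is

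$$X_t=(1-t)\epsilon+tz,\qquad C_t=\operatorname{Cov}(X_t).$$

We call the joint law a *Gaussian coupling* if $C_t\succ0$ for all $t\in[0,1]$. The standard choice, studied by Levy and Elad, is the *independent coupling*. Gaussian regression gives the exact field

$$u_t(x)=\mathbb E[z-\epsilon\mid X_t=x]=\mu+\operatorname{Cov}(z-\epsilon,X_t)\,C_t^{-1}(x-t\mu).\tag{1}$$

**Runge–Kutta sampling.** An explicit $s$-stage method advances $y$ from $t$ to $t+h$ by

$$k_j=u_{t+c_jh}\Big(y+h\sum_{l<j}a_{jl}k_l\Big),\qquad y^+=y+h\sum_{j=0}^{s-1}b_jk_j.$$

Its coefficients are fixed real numbers with $c_j=\sum_l a_{jl}$ and $\sum_jb_j=1$. We start from $Y_0=\epsilon$ and use a grid $0=t_0<\dots<t_S=1$, with steps $h_n=t_{n+1}-t_n$ and largest step $h_{\max}$. The cost is $N=sS$ evaluations, and the error is

$$J_S=W_2^2\big(\operatorname{Law}(Y_S),p_{\rm data}\big).$$

Order $p$ means $J_S=O(h_{\max}^{2p})$.

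**Leapfrog steps.** Given nodes $\tau_0<\dots<\tau_s$, a *leapfrog step* maps $y_0$ to $y_s$ through

$$\begin{aligned}
w_0&=u_{\tau_0}(y_0),\\
y_{j+1}&=y_j+(\tau_{j+1}-\tau_j)w_j&&(0\le j<s),\\
w_j&=2u_{\tau_j}(y_j)-w_{j-1}&&(1\le j<s).
\end{aligned}\tag{2}$$

These are the two operations of the asynchronous leapfrog integrator of Mutze (2013). The *Chebyshev leapfrog method* $\mathrm{CL}_s$ crosses each grid interval by one leapfrog step with

$$\tau_j=t_n+h_n\sin^2\frac{j\pi}{2s},\qquad j=0,\dots,s.\tag{3}$$

Each $w_j$ is an affine combination of field values, so this is an explicit $s$-stage Runge–Kutta method. The method $\mathrm{CL}_1$ is Euler, and $\mathrm{CL}_2$ is midpoint. The method $\mathrm{CL}_3$ is

$$k_0=u_t(y),\quad k_1=u_{t+h/4}\big(y+\tfrac h4k_0\big),\quad k_2=u_{t+3h/4}\big(y-\tfrac h4k_0+hk_1\big),\quad y^+=y+\tfrac h2(k_1+k_2).$$

### 2.1 A step is a product of reflections

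Write $X_t=t\mu+G_t^\top\xi$, where $\xi\sim\mathcal N(0,I_{2d})$ and $G_t=G_0+t\dot G\in\mathbb R^{2d\times d}$. Define

$$V_t=G_tC_t^{-1/2},\qquad P_t=V_tV_t^\top,\qquad R_t=2P_t-I.$$

Thus $P_t$ projects orthogonally onto the range of $G_t$, and $R_t$ reflects about that range. Matrix norms are operator norms.

**Proposition 1.** *For a leapfrog step, set*

$$T=V_{\tau_s}^\top R_{\tau_{s-1}}\cdots R_{\tau_1}V_{\tau_0},\qquad \Lambda=(I-P_{\tau_s})R_{\tau_{s-1}}\cdots R_{\tau_1}V_{\tau_0}.$$

*Then*

$$C_{\tau_s}^{-1/2}(y_s-\tau_s\mu)=T\,C_{\tau_0}^{-1/2}(y_0-\tau_0\mu),\qquad T^\top T=I-\Lambda^\top\Lambda.\tag{4}$$

*If a sampler consists of leapfrog steps with leakages $\Lambda_0,\dots,\Lambda_{S-1}$, its output law is $\mathcal N(\mu,\Sigma_{\rm out})$, and*

$$(1-\delta)\Sigma\preceq\Sigma_{\rm out}\preceq\Sigma,\qquad J_S\le\delta^2\operatorname{tr}\Sigma,\qquad\text{where }\delta=\sum_n\|\Lambda_n\|^2.\tag{5}$$

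Appendix A.1 contains the proof. On every grid, the mean is exact and no direction receives too much variance.

### 2.2 The independent coupling

Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$. For $\sigma>0$, the angle

$$\phi_\sigma(t)=\arg(1-t+i\sigma t)$$

increases from $0$ to $\pi/2$. Under the independent coupling, $T$ acts on an eigendirection with standard deviation $\sigma$ by the scalar

$$T(\sigma)=\cos\Psi,\qquad\Psi=\phi_\sigma(\tau_0)+2\sum_{j=1}^{s-1}(-1)^j\phi_\sigma(\tau_j)+(-1)^s\phi_\sigma(\tau_s).\tag{6}$$

Writing $T_n$ for the factor of step $n$, we have

$$J_S=\sum_{k=1}^d\sigma_k^2\Big(1-\prod_n|T_n(\sigma_k)|\Big)^2.\tag{7}$$

Both formulas are derived in Appendix A.2.

## 3 Optimal CondOT Superconvergence

The relative speed of the path is

$$\Omega(t)=\|\dot GC_t^{-1/2}\|=\max_{v\ne0}\left(\frac{\operatorname{Var}(v^\top(z-\epsilon))}{\operatorname{Var}(v^\top X_t)}\right)^{1/2}.$$

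**Theorem 2.** *Fix a Gaussian coupling. For every $s\ge1$ and every grid, $\mathrm{CL}_s$ satisfies*

$$\delta\le\sum_n\big(31\,h_n\Omega(t_n)\big)^{2s}.\tag{8}$$

*There are also constants $C,\eta>0$, depending only on the coupling, such that*

$$\delta\le C\sum_n\Big(\frac{h_n}{h_n+\eta}\Big)^{2s}.\tag{9}$$

*Consequently, $J_S=O(h_{\max}^{4s-2})$ for fixed $s$. On any fixed grid, including $S=1$, the error decreases geometrically as $s\to\infty$.*

Appendices B.1 and B.2 prove the theorem. Since (8) has no dimensional factor, it also gives a budget for ill-conditioned targets.

**Corollary 3.** *Suppose $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\operatorname{Cov}(z,\epsilon)+\operatorname{Cov}(\epsilon,z)\succeq0$. Put $m=\lceil\log_2(2\sqrt\kappa)\rceil$. There is a grid of $124m$ steps, depending only on $\kappa$, on which $\mathrm{CL}_s$ has $\delta\le124m\,4^{-s}$. For $0<\delta_0<1/2$, relative covariance error at most $\delta_0$ therefore costs $O(m\log(m/\delta_0))$ evaluations.*

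**The error in closed form.** For the independent coupling we can evaluate the error exactly. Put $\zeta_\sigma=1/(1-i\sigma)$.

**Proposition 4.** *For the independent coupling, step $n$ of $\mathrm{CL}_s$ has*

$$T_n(\sigma)=1-\frac{8(\operatorname{Im}q^s)^2}{|1-q^{2s}|^2},\qquad\text{where}\quad q+\frac1q=\frac{4(t_n+h_n/2-\zeta_\sigma)}{h_n},\quad|q|<1.\tag{10}$$

*For $S=1$, this root is $q=(\sqrt{i\sigma}-1)/(\sqrt{i\sigma}+1)$. On the uniform grid with $h=1/S$ and fixed $s$,*

$$J_S=h^{4s-2}\sum_k\sigma_k^2e_s(\sigma_k)^2+O(h^{4s-1}),\qquad e_s(\sigma)=-\frac8{16^s}\int_0^1\Big(\operatorname{Im}\frac1{(t-\zeta_\sigma)^s}\Big)^2dt<0.$$

For $s=2$, this recovers the midpoint expansion of Levy and Elad. The corollary and proposition are proved in Appendices B.3 and B.4.

**The order barrier.** The next result shows that the order cannot be improved, even through cancellation between different steps. For the independent coupling, (1) is defined for all real $t$, so we allow nodes $c_j$ outside $[0,1]$.

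**Theorem 5.** *Consider the independent coupling and any explicit $s$-stage Runge–Kutta method. There are an integer $1\le p\le2s-1$ and a finite set $E\subset(0,\infty)$, both depending only on the method, such that*

$$J_S=\Theta(S^{-2p})$$

*on uniform grids whenever some $\sigma_k\notin E$. If $p=2s-1$, the nodes of the method are $\sin^2(j\pi/2s)$, $0\le j<s$, in some order. Its output then equals that of $\mathrm{CL}_s$ for every Gaussian target, grid and initial noise.*

See Appendix B.5 for the proof.

## 4 Exact Finite-Budget Sampling with CondOT

We now take one leapfrog step from $\tau_0=0$ to $\tau_s=1$ and let its interior nodes depend on the coupling. The schedule and the recursion (2) stay fixed.

**Theorem 6.** *For every Gaussian coupling in $\mathbb R^d$, there are nodes with $s\le d^2+1$ for which the output has law exactly $p_{\rm data}$.*

The budget does not depend on the conditioning of the coupling. The proof, in Appendix C.1, is topological. For the independent coupling, fewer nodes suffice, and each solves one monotone scalar equation.

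**Theorem 7.** *Consider the independent coupling. Given $\nu_1,\dots,\nu_r>0$, define the interior nodes by*

$$\sum_{k=1}^r\phi_{\nu_k}(\tau_j)=\frac{(2j-1)\pi}4,\qquad j=1,\dots,r.\tag{11}$$

*Then, for every $\sigma>0$,*

$$T(\sigma)=\frac{1-B(\sigma)^2}{1+B(\sigma)^2},\qquad B(\sigma)=\prod_{k=1}^r\frac{\nu_k-\sigma}{\nu_k+\sigma}.\tag{12}$$

*If $\nu_1^2,\dots,\nu_r^2$ are the distinct eigenvalues of $\Sigma$, the output is $\mu+\Sigma^{1/2}\epsilon$ after $r+1$ evaluations. No sampler made of leapfrog steps is exact with fewer evaluations.*

Appendix C.2 proves both the formula and the lower bound.

## 5 General Fields and Worked Examples

### 5.1 Comparison with midpoint on any smooth field

**Theorem 8.** *Let $u$ be any smooth field on $[0,1]\times\mathbb R^d$, and let $y$ solve $y'=u_t(y)$ on $[0,1]$. Let $\Phi(1,t)$ be the propagator of the linearized equation along $y$. Apply $\mathrm{CL}_s$, $s\ge2$, on the uniform grid from $Y_0=y(0)$. For all sufficiently large $N=sS$,*

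$$Y_S-y(1)=\frac{\omega_s\,\mathcal E+O(1/S)}{N^2},$$

*where the threshold and the implied constant do not depend on $s$ or $S$, and*

$$\mathcal E=-\frac16\int_0^1\Phi(1,t)\big(y'''+3\nabla u_t(y)\,y''\big)\,dt,\qquad\omega_s=\frac{s^2\tan^2(\pi/2s)}{6-2\tan^2(\pi/2s)}.$$

The factors decrease from $\omega_2=1$ and $\omega_3=9/16$ to $\pi^2/24$. Thus, for fixed $s\ge3$, the leading error is a fixed fraction of the midpoint error at the same cost. With $S=1$, one target-independent sampler has error $O(N^{-2})$ on every smooth field and geometric convergence in law for every Gaussian coupling.

Appendix D proves the theorem. It also gives a Gaussian coupling with $\mathcal E\ne0$. For that coupling, trajectories have order exactly two, while the output law has order $2s-1$.

### 5.2 Two Gaussian examples

Both examples use the independent coupling and are evaluated from the formulas above.

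For $\sigma=2$ and $S=1$, equation (10) has $q=(1+2i)/5$. The table shows the relative error of the generated standard deviation.

| Evaluations $N$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| Midpoint, leading term $-e_2(2)(2/N)^3$ | $2.9\times10^{-2}$ | $3.6\times10^{-3}$ | $4.6\times10^{-4}$ | $5.7\times10^{-5}$ |
| One step of $\mathrm{CL}_N$ | $1/85$ | $5.9\times10^{-6}$ | $4.3\times10^{-11}$ | $2.0\times10^{-22}$ |

For $\mu=0$ and $\Sigma=\operatorname{diag}(4,9)$, equation (11) gives the nodes $0,\frac17,\frac12,1$. Starting from $(1,1)$, recursion (2) visits

$$(1,1)\to\big(\tfrac67,\tfrac67\big)\to\big(1,\tfrac32\big)\to(2,3),$$

so three evaluations are exact. Likewise, seven evaluations suffice for Target D of Levy and Elad, which has six distinct eigenvalues. Their smallest reported successful calibration of that target uses 512 evaluations.

## 6 Related Work and Scope

The closest work is Levy and Elad (2026). They prove order three for midpoint under the independent coupling. They also obtain exact sampling at all sufficiently large budgets by a target-dependent correction of the noise schedule. Claustre et al. (2026) make Euler exact with direction-dependent schedules, and Tsimpos et al. (2026) straighten Gaussian flows with auxiliary noise built from the covariances. All of our results use the unmodified CondOT field. Dependent couplings are part of the rectified flow framework of Liu et al. (2023).

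Geometric convergence for Gaussian targets is known through rational approximation. Liu (2026) combines smoothed scores by quadrature. Becker et al. (2026) build a schedule and solver from Zolotarev's approximants and a given spectral interval. They prove that $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ score queries are necessary and sufficient for total variation error $\varepsilon$ among oblivious score-span algorithms. We do not improve that minimax rate. Those analyses express the output as a scalar rational function of $\Sigma$, which is not available for general couplings. Theorem 2 gives geometric convergence for all Gaussian couplings without spectral information, and Corollary 3 extends logarithmic dependence on $\kappa$, up to an iterated logarithm, to a noncommuting class.

Several ingredients come from other fields. The recursion (2) is due to Mutze (2013), and reflection about a Gaussian conditional mean is the overrelaxation of Adler (1981). The tableau of $\mathrm{CL}_3$ belongs to the nearly reversible second-order family of Shmelev et al. (2025). The nodes (3) are Uhrig's (2007) pulse times. Lemma B.1 is the known cancellation behind their universality (Yang and Liu, 2008; Pasini and Uhrig, 2010; Uhrig and Lidar, 2010). We connect it to sampling through Proposition 1 and the moving frame of Kato (1950). The proof of Theorem 6 applies Pinkus's (1976) argument for the Hobby–Rice theorem to a nonlinear map. The first step in the proof of Theorem 5 is the classical Padé bound for the square root.

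The barrier concerns Runge–Kutta methods with fixed coefficients and does not cover multistep methods. Minimality in Theorem 7 is among leapfrog samplers. We do not know whether $d^2+1$ is optimal in Theorem 6 for $d\ge2$.

## 7 Conclusion

Midpoint superconvergence is the two-stage case of a general law: on Gaussian CondOT flows, the optimal order of an explicit $s$-stage Runge–Kutta method is $2s-1$. Velocity reflections at Chebyshev nodes attain this order for every Gaussian coupling, and reflections at adapted nodes give exact sampling. The Gaussian results assume the exact field. For general smooth fields we obtain second order with a smaller constant than midpoint, and performance on trained networks remains to be tested.

## Appendix A. Problem Setup and Exact Leapfrog Error

### A.1 The output law

We prove Proposition 1. Since $C_t=G_t^\top G_t$ and $\operatorname{Cov}(z-\epsilon,X_t)=\dot G^\top G_t$, equation (1) gives

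$$u_t(t\mu+G_t^\top v)=\mu+\dot G^\top P_tv\qquad(v\in\mathbb R^{2d}).\tag{A.1}$$

Put $v_0=V_{\tau_0}C_{\tau_0}^{-1/2}(y_0-\tau_0\mu)$ and $v_j=R_{\tau_j}v_{j-1}$. We claim that

$$y_j=\tau_j\mu+G_{\tau_j}^\top v_j,\qquad w_j=\mu+\dot G^\top v_j\qquad(0\le j<s).$$

For $j=0$, this follows from (A.1) and $P_{\tau_0}v_0=v_0$. Suppose it holds at $j$. Because $G_t$ is affine in $t$,

$$y_{j+1}=\tau_{j+1}\mu+G_{\tau_{j+1}}^\top v_j.\tag{A.2}$$

If $j+1<s$, the identity $G_t^\top R_t=G_t^\top$ allows us to replace $v_j$ by $v_{j+1}$ here. Equation (A.1) also gives $w_{j+1}=\mu+\dot G^\top(2P_{\tau_{j+1}}-I)v_j$. This proves the claim.

Equation (A.2) with $j=s-1$ is the first identity in (4). The second holds because $R_{\tau_{s-1}}\cdots R_{\tau_1}V_{\tau_0}$ has orthonormal columns.

Since $C_0=I$ and $C_1=\Sigma$, the output is $\mu+\Sigma^{1/2}D\epsilon$ with $D=T_{S-1}\cdots T_0$. By (4), the eigenvalues of $M=DD^\top$ lie between $\prod_n(1-\|\Lambda_n\|^2)\ge1-\delta$ and $1$. This gives the covariance bounds. Couple $\mu+\Sigma^{1/2}M^{1/2}\epsilon$ with $\mu+\Sigma^{1/2}\epsilon$. Since $\|I-M^{1/2}\|\le\|I-M\|\le\delta$, we obtain $J_S\le\delta^2\operatorname{tr}\Sigma$. ∎

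### A.2 The scalar formula

Under the independent coupling, the field separates in an eigenbasis of $\Sigma$. In one direction we may take $G_t=(1-t,\sigma t)^\top$, so $V_t$ is the unit vector of angle $\phi_\sigma(t)$. The reflection $R_t$ sends an angle $\alpha$ to $2\phi_\sigma(t)-\alpha$. Composing these maps and taking the inner product with $V_{\tau_s}$ gives (6).

The generated standard deviation is $\sigma\prod_n|T_n(\sigma)|$. For Gaussians with equal means and a common eigenbasis, $W_2^2$ is the sum of the squared differences of standard deviations. This gives (7).

### A.3 Leakage as a switched linear equation

Let $H_t=P_t'P_t-P_tP_t'$, and let $U_t'=H_tU_t$ with $U_0=I$. The matrix $H_t$ is antisymmetric, so $U_t$ is orthogonal.

Differentiating $P^2=P$ gives $P'=P'P+PP'$ and $PP'P=0$. Hence $HP-PH=P'$, which implies $P_t=U_tP_0U_t^{-1}$. Also $PHP=(I-P)H(I-P)=0$, so $H_t$ anticommutes with $R_t$. Therefore

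$$K(t)=-U_t^{-1}H_tU_t$$

is antisymmetric, anticommutes with $R_0$, and satisfies $(U_t^{-1})'=K(t)U_t^{-1}$.

For a measurable function $\chi:[\tau_0,\tau_s]\to[-1,1]$, define

$$W_\chi'=\chi KW_\chi,\quad W_\chi(\tau_0)=I,\qquad L(\chi)=(I-P_0)W_\chi(\tau_s)V_0.$$

**Lemma A.1.** *We have $L(-\chi)=-L(\chi)$. If $\chi=(-1)^j$ on $(\tau_j,\tau_{j+1})$, then $\|L(\chi)\|=\|\Lambda\|$.*

*Proof.* Anticommutation gives $W_{-\chi}=R_0W_\chi R_0$. The first assertion follows from $R_0V_0=V_0$ and $(I-P_0)R_0=-(I-P_0)$.

For the alternating function,

$$W_\chi(t)=R_0^{\,j}\,U_t^{-1}R_{\tau_j}\cdots R_{\tau_1}U_{\tau_0}\qquad(\tau_j\le t\le\tau_{j+1}).$$

Indeed, the right side solves the equation on each subinterval, and it is continuous because $U_t^{-1}R_t=R_0U_t^{-1}$. The columns of $U_{\tau_0}V_0$ form an orthonormal basis of the range of $P_{\tau_0}$. Thus $U_{\tau_0}V_0=V_{\tau_0}Q$ for an orthogonal $Q$, and $L(\chi)=\pm U_{\tau_s}^{-1}\Lambda Q$. ∎

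## Appendix B. Optimal CondOT Superconvergence

### B.1 Cancellation at Chebyshev nodes

Parametrize a step of length $h$ by $t(\theta)=\tau_0+\frac h2(1-\cos\theta)$. The nodes (3) correspond to $\theta=j\pi/s$, and their alternating function is $\chi=\operatorname{sgn}\sin s\theta$. We include a proof of the following known lemma for completeness.

**Lemma B.1** (Yang and Liu, 2008; Pasini and Uhrig, 2010). *Let $m$ be odd, and let $p_1,\dots,p_m$ be polynomials with $\sum_l(1+\deg p_l)<s$. Then*

$$\int_{\tau_0<x_1<\dots<x_m<\tau_s}\ \prod_{l=1}^m\chi(x_l)p_l(x_l)\,dx=0.$$

*Proof.* Set $F_0=1$ and, for real $\theta$,

$$F_l(\theta)=\int_0^\theta\operatorname{sgn}(\sin s\alpha)\,p_l(t(\alpha))\,\tfrac h2\sin\alpha\;F_{l-1}(\alpha)\,d\alpha.$$

The required integral is $F_m(\pi)$. Put $n_l=\sum_{j\le l}(1+\deg p_j)$. We show by induction that $F_l$ is $2\pi$-periodic, satisfies $F_l(-\theta)=(-1)^lF_l(\theta)$, and has its Fourier frequencies in

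$$\Gamma_l=ls+2s\mathbb Z+[-n_l,n_l].$$

The square wave has frequencies in $s+2s\mathbb Z$. The function $p_l(t(\alpha))\sin\alpha$ is an odd trigonometric polynomial of degree at most $1+\deg p_l$. The integrand therefore has parity $(-1)^{l-1}$ and frequencies in $\Gamma_l$.

Its mean is zero. For odd $l$, this is because $0\notin\Gamma_l$. For even $l$, the integrand is odd. Thus $F_l$ is periodic and has the stated parity. Integration can add only the frequency zero, which is absent when $F_l$ is odd and belongs to $\Gamma_l$ when $l$ is even. This completes the induction.

Finally, $F_m$ is continuous, odd and $2\pi$-periodic, so $F_m(\pi)=0$. ∎

### B.2 The two leakage bounds

We prove Theorem 2.

**Step 1: Expand the generator.** For complex $x$, write $P_x=G_x(G_x^\top G_x)^{-1}G_x^\top$, with an unconjugated transpose. The determinant of $G_x^\top G_x$ has no zero on $[0,1]$. Hence $P$, $U$, $U^{-1}$ and $K$ extend holomorphically to a convex neighborhood of $[0,1]$. Choose $\eta,M>0$ such that $K$ is holomorphic with $\|K\|\le M$ at all points within distance $\eta$ of this interval.

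For a step of length $h$, put $\rho_1=1+\eta/h$ and $\rho_2=1+2\eta/h$. The Bernstein ellipse of the step with parameter $\rho_2$ lies within distance $\frac h4(\rho_2-\rho_2^{-1})\le\eta$ of the step. The standard bound on Chebyshev coefficients gives

$$K(t)=\sum_{k\ge0}K_kp_k(t),\qquad\|K_k\|\le2M\rho_2^{-k},$$

where $p_k(t(\theta))=\cos k\theta$. Each $K_k$ is a weighted integral of $K$, so it anticommutes with $R_0$.

**Step 2: Introduce a parameter that counts degrees.** Let $K^\lambda=\sum_k\lambda^{k+1}K_kp_k$. For $|\lambda|\le\rho_1$,

$$\int_{\tau_0}^{\tau_s}\|K^\lambda\|\,dt\le\frac{2Mh\rho_1}{1-\rho_1/\rho_2}=\frac{2M(h+\eta)(h+2\eta)}\eta\le c,$$

where $c=2M(1+\eta)(1+2\eta)/\eta$. Let $L^\lambda$ be $L(\chi)$ with $K$ replaced by $K^\lambda$. It is holomorphic for $|\lambda|<\rho_2$, and $\|L^\lambda\|\le e^c$ for $|\lambda|\le\rho_1$.

Expand $W_\chi$ in iterated integrals. The coefficient of $\lambda^n$ in $L^\lambda$ is a sum of terms

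$$(I-P_0)K_{k_m}\cdots K_{k_1}V_0\int_{\tau_0<x_1<\dots<x_m<\tau_s}\prod_l\chi(x_l)p_{k_l}(x_l)\,dx,\qquad\sum_l(k_l+1)=n.$$

For even $m$, the product $K_{k_m}\cdots K_{k_1}$ commutes with $P_0$, so the matrix factor vanishes. For odd $m$ and $n<s$, the integral vanishes by Lemma B.1. Thus $L^\lambda$ has a zero of order at least $s$ at the origin. The maximum principle applied to $\lambda^{-s}L^\lambda$, together with Lemma A.1, gives

$$\|\Lambda\|=\|L^1\|\le e^c\Big(\frac h{h+\eta}\Big)^s.\tag{B.1}$$

Squaring and summing proves (9).

**Step 3: Obtain an explicit constant.** Fix the left endpoint $t<1$. If $\Omega(t)=0$, then $\dot G=0$ and $\Lambda=0$. Otherwise put $x_*=1/(5\Omega(t))$. For complex $|x|\le x_*$, the matrix $F=G_{t+x}C_t^{-1/2}$ satisfies $\|F-V_t\|\le1/5$. Hence $\|F^\top F-I\|\le11/25$, and

$$\|P_{t+x}\|=\|F(F^\top F)^{-1}F^\top\|\le\frac{36}{25}\cdot\frac{25}{14}=\frac{18}7.$$

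Both $R_{t+x}$ and $I-P_{t+x}$ therefore have norm at most $43/7$. With $c_j=\sin^2(j\pi/2s)$, the function

$$\Lambda(x)=(I-P_{t+x})R_{t+c_{s-1}x}\cdots R_{t+c_1x}V_t$$

is holomorphic and bounded by $(43/7)^s$ on this disk. By (B.1) for small real $x>0$, it has a zero of order at least $s$ at the origin. For $h\le x_*$, the maximum principle gives

$$\|\Lambda(h)\|\le(43/7)^s(h/x_*)^s\le(31h\Omega(t))^s.$$

For $h>x_*$, the last bound exceeds $1\ge\|\Lambda\|$. This proves (8). The remaining assertions follow from (5) and $\sum_nh_n^{2s}\le h_{\max}^{2s-1}$. ∎

### B.3 Ill-conditioned targets

We prove Corollary 3. For a unit vector $v$, let $b=(v^\top\Sigma v)^{1/2}$. The assumption on the cross-covariance gives

$$|G_tv|^2\ge(1-t)^2+t^2b^2,\qquad|\dot Gv|^2\le1+b^2.$$

The first right side is at least $\min(t,1-t)^2(1+b^2)$, and it is also at least $b^2/(1+b^2)$. Since $b+1/b\le2\sqrt\kappa$,

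$$\Omega(t)\le\min\Big\{\frac1{\min(t,1-t)},\,2\sqrt\kappa\Big\}.$$

Partition $[0,1/2]$ at $2^{-m},2^{-m+1},\dots,1/2$, and reflect this partition about $1/2$. On each of the $2m$ intervals, the length times the maximum of $\Omega$ is at most one. Divide each interval into 62 equal steps and apply (8). ∎

### B.4 The closed form

We prove Proposition 4. Since $1-t+i\sigma t=(i\sigma-1)(t-\zeta_\sigma)$, the angle $\phi_\sigma$ equals $\operatorname{Im}\log(t-\zeta_\sigma)$ up to a constant. The number $\zeta_\sigma$ is not real, so the equation for $q$ has exactly one root in the open unit disk. With this root,

$$t(\theta)-\zeta_\sigma=\frac h{4q}(1-qe^{i\theta})(1-qe^{-i\theta}),\qquad\phi_\sigma(t(\theta))=\text{const}-2\sum_{k\ge1}\frac{\operatorname{Im}q^k}k\cos k\theta.$$

By symmetry, $\Psi=\sum_{j=0}^{2s-1}(-1)^j\phi_\sigma(t(j\pi/s))$. The sum $\sum_{j=0}^{2s-1}(-1)^j\cos(kj\pi/s)$ equals $2s$ when $k$ is an odd multiple of $s$, and vanishes otherwise. Thus

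$$\Psi=-4\operatorname{Im}\sum_{l\text{ odd}}\frac{q^{ls}}l=-2\arg\frac{1+q^s}{1-q^s},\qquad\sin\frac\Psi2=-\frac{2\operatorname{Im}q^s}{|1-q^{2s}|}.$$

Now $\cos\Psi=1-2\sin^2(\Psi/2)$ gives (10). The value of $q$ for $S=1$ follows by substitution.

On the uniform grid, $q=h(1+O(h^2))/[4(t_n+h/2-\zeta_\sigma)]$, uniformly in $n$. A Riemann sum gives

$$\sum_n\log T_n(\sigma)=e_s(\sigma)h^{2s-1}+O(h^{2s}).$$

Equation (7) yields the expansion of $J_S$. The integral in $e_s$ is positive because $\arg(t-\zeta_\sigma)$ is strictly monotone. ∎

### B.5 The order barrier

We prove Theorem 5. The conditions on the coefficients imply that, in each eigendirection, $Y_n-t_n\mu$ follows the same method applied to the scalar linear equation with coefficient

$$A(t)=\frac12\Big(\frac1{t-\zeta_\sigma}+\frac1{t-\bar\zeta_\sigma}\Big).$$

Put $x=h/(t-\zeta_\sigma)$ and $y=h/(t-\bar\zeta_\sigma)$. Then

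$$hA(t+c_jh)=\frac{(x+y)/2+c_jxy}{(1+c_jx)(1+c_jy)}.\tag{B.2}$$

The multiplier of an explicit method is a polynomial in these $s$ quantities, of degree at most one in each. It therefore has the form

$$g(x,y)=\frac{F(x,y)}{Q(x,y)},\qquad Q=\prod_{j=0}^{s-1}(1+c_jx)(1+c_jy),$$

where $F$ is a real polynomial of total degree at most $s$ in $x+y$ and $xy$. The exact multiplier is $\sqrt{(1+x)(1+y)}$. Treat $x,y$ as independent variables near zero, and set

$$\psi(x,y)=\log\frac{g(x,y)}{\sqrt{(1+x)(1+y)}}.$$

**Step 1: The local order is at most $2s-1$.** Consider

$$Z(r)=F(r^2-1,0)-r\,Q(r^2-1,0).$$

Since $c_0=0$, this polynomial has degree at most $2s$. Its odd part is nonzero, so its zero at $r=1$ has multiplicity at most $2s$. That multiplicity is the order of vanishing of $\psi(x,0)$ at $x=0$. Hence the lowest nonzero homogeneous part $H$ of $\psi$ has degree $p+1\le2s$. This defines $p$.

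When $x=y$, the quantity (B.2) equals $x/(1+c_jx)$. Starting from the value $1$, induction shows that the stage values are $1+c_jx$. Therefore $g(x,x)=1+x$ and $\psi(x,x)=0$. Since $H$ is symmetric, it is divisible by $(x-y)^2$. In particular, $p\ge1$.

**Step 2: Local errors cancel for only finitely many $\sigma$.** Summing $\psi$ over the uniform grid shows that the logarithmic error of the standard deviation is $h^pI(\sigma)+O(h^{p+1})$, where

$$I(\sigma)=\int_0^1H\Big(\frac1{t-\zeta_\sigma},\frac1{t-\bar\zeta_\sigma}\Big)dt.$$

Consequently $J_S=h^{2p}\sum_k\sigma_k^2I(\sigma_k)^2+O(h^{2p+1})$. We take $E$ to be the zero set of $I$ and show that it is finite.

Substitute $t=\operatorname{Re}\zeta_\sigma+(\operatorname{Im}\zeta_\sigma)\cot\theta$. Then $1/(t-\zeta_\sigma)=e^{i\theta}\sin\theta/\operatorname{Im}\zeta_\sigma$. The endpoints $t=1,0$ correspond to $\cot\theta=\sigma,-1/\sigma$. With $\alpha=\operatorname{arccot}\sigma$,

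$$I(\sigma)=(\operatorname{Im}\zeta_\sigma)^{-p}\int_\alpha^{\alpha+\pi/2}f(\theta)\,d\theta,\qquad f(\theta)=\sin^{p-1}\theta\;H(e^{i\theta},e^{-i\theta}).$$

The function $f$ is a nonzero trigonometric polynomial of degree at most $2p$. By Step 1, it has a zero of order at least $p+1$ at $\theta=0$.

The last integral is a trigonometric polynomial in $\alpha$. If it had infinitely many zeros in $(0,\pi/2)$, it would vanish identically. Differentiation would then show that $f$ has period $\pi/2$. This would give $f$ at least $4p+4$ zeros in $[0,2\pi)$, counted with multiplicity, whereas its degree allows at most $4p$. Hence $E$ is finite.

**Step 3: Equality determines the multiplier.** Suppose $p=2s-1$. Then $Z$ is a nonzero multiple of $(r-1)^{2s}$. Taking odd parts gives

$$Q(r^2-1,0)\ \propto\ \frac{(r+1)^{2s}-(r-1)^{2s}}r.$$

The roots on the right are $r=\pm i\cot(j\pi/2s)$, $1\le j<s$. Thus the roots of $Q(x,0)$ are $-1/\sin^2(j\pi/2s)$, which determines the nodes.

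By Proposition 4 and Step 2, $\mathrm{CL}_s$ also has $p=2s-1$. Its multiplier $F_*/Q$ has the same denominator, and $F-F_*$ has no terms of degree below $2s$ in $(x,y)$. Among the products $(x+y)^k(xy)^l$ with $k+l\le s$, only $(xy)^s$ has degree at least $2s$. So $F-F_*$ is a multiple of $(xy)^s$. It vanishes when $x=y$, and hence $F=F_*$. ∎

## Appendix C. Exact Finite-Budget Sampling with CondOT

### C.1 General couplings

We prove Theorem 6. Let $\omega=(\omega_0,\dots,\omega_{d^2})$ range over the unit sphere of $\mathbb R^{d^2+1}$. Divide $[0,1]$ into consecutive intervals of lengths $\omega_0^2,\dots,\omega_{d^2}^2$, and let $\chi_\omega$ equal $\operatorname{sgn}\omega_j$ on interval $j$. The map $\omega\mapsto\chi_\omega$ is odd. It is continuous into $L^1$, because an interval can change sign only as its length passes through zero.

The propagators in Appendix A.3 are orthogonal, so variation of constants gives

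$$\|L(\chi)-L(\tilde\chi)\|\le\max_t\|K(t)\|\,\|\chi-\tilde\chi\|_{L^1}.$$

By Lemma A.1, $\omega\mapsto L(\chi_\omega)$ is therefore continuous and odd. It takes values in $\{M\in\mathbb R^{2d\times d}:P_0M=0\}$, a space of dimension $d^2$. The Borsuk–Ulam theorem states that every continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero. Hence $L(\chi_\omega)=0$ for some $\omega$.

Delete empty intervals and merge neighbors of equal sign. If necessary, reverse all signs so that the first is positive. The result is the alternating function of a leapfrog step with $s\le d^2+1$. Lemma A.1 gives $\Lambda=0$, and Proposition 1 gives the exact law. ∎

### C.2 The independent coupling

We prove Theorem 7.

**Step 1: Compute the multiplier.** The left side of (11) increases strictly from $0$ to $r\pi/2$, so the nodes exist and are ordered. Put $x_j=(1-\tau_j)/\tau_j$. Since $\arctan(x_j/\nu)=\pi/2-\phi_\nu(\tau_j)$,

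$$B(ix_j)=\exp\Big(-2i\sum_k\arctan\frac{x_j}{\nu_k}\Big)=-i(-1)^{r-j}.$$

Using $B(-x)=1/B(x)$, we find that $B=-i$ at each of the $r$ distinct points $(-1)^{r-j}ix_j$. These points are roots of

$$F(\sigma)=(1+i)\big(1-iB(\sigma)\big)\prod_k(\nu_k+\sigma).$$

This is a polynomial of degree at most $r$ with $F(0)=2\prod_k\nu_k>0$. It is therefore a positive multiple of $\prod_j(x_j+(-1)^{r-j}i\sigma)$. Comparing arguments for $\sigma>0$ gives

$$\sum_{j=1}^r(-1)^{r-j}\phi_\sigma(\tau_j)\equiv\frac\pi4-\arctan B(\sigma)\pmod{2\pi}.$$

Insert this into (6), with $s=r+1$, $\phi_\sigma(0)=0$ and $\phi_\sigma(1)=\pi/2$. We obtain $T=\cos(2\arctan B)$, which is (12). In particular, $T(\nu_k)=1$, which proves exactness.

**Step 2: Bound the number of exact directions.** For any leapfrog step, the angle $\Psi$ is an argument of

$$Z(\sigma)=\prod_{j=0}^s\big(1-\tau_j+(-1)^ji\sigma\tau_j\big)^{m_j},$$

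where $m_0=m_s=1$ and the other $m_j$ equal $2$. For real $\sigma$, we have $\overline{Z(\sigma)}=Z(-\sigma)$. Thus, for $\sigma>0$, the condition $|T(\sigma)|=1$ is equivalent to $Z(\sigma)-Z(-\sigma)=0$.

The polynomial $Z$ is not even. Its last factor contributes a simple root, and no other root has the same modulus. Hence $Z(\sigma)-Z(-\sigma)$ is a nonzero odd polynomial of degree at most $2s-1$, with at most $s-1$ positive roots. By (7), exactness requires $|T_n(\sigma_k)|=1$ for all $n$ and $k$. Every step must therefore have $s\ge r+1$. ∎

## Appendix D. General Fields

### D.1 The leading error

We prove Theorem 8. Multiply $u$ by a smooth spatial cutoff equal to one near the exact trajectory, so that all derivatives below are bounded. The estimates will show that the numerical path stays within $O(N^{-2})$ of $y$. The cutoff therefore has no effect for large $N$. All constants are independent of $s$ and $S$.

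**Step 1: Write the recursion as a differential equation.** Define $f_2=\partial_tu+(\nabla u)u$ and $f_3=\partial_tf_2+(\nabla f_2)u$. Along the exact solution, these equal $y''$ and $y'''$.

Let $x(t)$ be the polygon through all stage values. Within each step, let $\chi=(-1)^j$ on $(\tau_j,\tau_{j+1})$, and put $m=\chi(\dot x-u)$. Fields are evaluated at $(t,x(t))$ unless indicated. The reflection in (2) makes $m$ continuous within a step, with $m(\tau_0)=0$. Since $\ddot x=0$ between nodes,

$$\dot x=u+\chi m,\qquad\dot m=-\chi f_2-(\nabla u)m.$$

Let $g(t)=\int_{\tau_0}^t\chi$ and $\gamma=\tan(\pi/2s)$. Taking successive differences verifies that

$$g(\tau_j)=(-1)^{j-1}\frac{h\gamma}2\sin\frac{j\pi}s.\tag{D.1}$$

Thus $g$ vanishes at both ends of the step, and $|g|\le h\gamma/2\le h/s=1/N$.

**Step 2: Remove the oscillation.** Set

$$\tilde m=m+gf_2,\qquad\tilde x=x-g\tilde m+\tfrac12g^2f_2.$$

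Write $\dot f_2=f_3+\chi(\nabla f_2)m$ for the derivative along $x$. Direct differentiation gives

$$\dot{\tilde m}=-(\nabla u)\tilde m+g\big((\nabla u)f_2+\dot f_2\big),\qquad\dot{\tilde x}=u-g\dot{\tilde m}+\tfrac12g^2\dot f_2.$$

The first equation implies $|\dot{\tilde m}|\le C(|\tilde m|+1/N)$. Since $\tilde m(\tau_0)=0$, Grönwall's inequality gives $\tilde m=O(h/N)$. Hence $m=O(1/N)$ and $\dot f_2=f_3+O(1/N)$. Expanding $u$ about $\tilde x$ in the second equation yields

$$\dot{\tilde x}=u_t(\tilde x)-\tfrac12g^2\big(f_3+3(\nabla u)f_2\big)+O(h/N^2).$$

The function $\tilde x$ equals $x$ at grid points, so it is continuous on $[0,1]$. Another application of Grönwall's inequality shows that $\tilde x-y$ and $x-y$ are $O(N^{-2})$. Variation of constants now gives

$$Y_S-y(1)=-\frac12\int_0^1g(t)^2\,\Phi(1,t)\big(y'''+3\nabla u_t(y)y''\big)\,dt+O(h/N^2).\tag{D.2}$$

**Step 3: Average over a step.** The graph of $g$ consists of $s-1$ triangles with slopes $\pm1$. By (D.1),

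$$\int_{\tau_0}^{\tau_s}g^2\,dt=\frac23\sum_{j=1}^{s-1}|g(\tau_j)|^3=\frac{h^3\gamma^3}{12}\sum_{j=1}^{s-1}\sin^3\frac{j\pi}s=\frac{h^3\gamma^2}{6(3-\gamma^2)}.$$

The last equality uses $4\sin^3\theta=3\sin\theta-\sin3\theta$ and $\sum_{j=1}^{s-1}\sin(kj\pi/s)=\cot(k\pi/2s)$ for odd $k$. The mean of $g^2$ on each step is therefore $\omega_s/(3N^2)$. The remaining factor in (D.2) is smooth, so replacing $g^2$ by its mean costs $O(h/N^2)$. ∎

### D.2 Superconvergence in law only

Identify $\mathbb R^2$ with $\mathbb C$. Take $\mu=0$ and $\Sigma=I$, and let $\operatorname{Cov}(z,\epsilon)$ be multiplication by $i\rho$, where $0<\rho<1$. This is a Gaussian coupling with $C_t=v(t)I$, where $v(t)=(1-t)^2+t^2$. Its field is multiplication by

$$A(t)=\frac{2t-1+i\rho}{v(t)}.$$

Differentiating $y'=Ay$ gives

$$y''=\frac{1-\rho^2}{v^2}\,y,\qquad y'''+3Ay''=\frac{4i\rho(1-\rho^2)}{v^3}\,y.$$

Since $\Phi(1,t)y(t)=y(1)$,

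$$\mathcal E=-\frac23\,i\rho(1-\rho^2)\,y(1)\int_0^1v(t)^{-3}dt.$$

This is nonzero whenever $y(0)\ne0$. For each fixed $s\ge2$, the trajectory error is therefore $\Theta(S^{-2})$, while Theorem 2 gives Wasserstein error $O(S^{-(2s-1)})$.
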